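# The Steady State of an Adaptive Convex Mixture: Three Sharp Learning Rate Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the deterministic analysis of the sigmoid convex mixture of two filters can be sharpened. The signals are arbitrary sequences bounded by $Y$, the learning rate is a constant $\mu$, and the weight is truncated to $[\lambda^+,1-\lambda^+]$. Existing bounds on the accumulated squared error consist of a steady-state term fixed by the signals and a bounded transient that absorbs the initial weight. We show that the smallest worst-case slack of any such bound after $n$ samples is $\Theta(1)$ for $\mu Y^2<1$, $\Theta(\log n)$ for $\mu Y^2=1$, and $\Theta(n)$ for $\mu Y^2>1$.

For $\lambda^+\le 1/7$ and periodic signals on which the two filters differ, we find three sharp thresholds. The steady state is always unique if and only if $\mu Y^2\le1$. The number of steady states is bounded independently of the signals if and only if $\mu Y^2\le13/10$. The average error always converges if and only if $\mu Y^2\le 3(55\sqrt{33}-39)/256\approx3.2455$. Above the last value, bounded signals can make the weight update approximate any continuous map of an explicit interval into itself.

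## I. Introduction

Combining two adaptive filters is a standard way to avoid choosing between them in advance. A widely used scheme [1] passes an auxiliary variable through a sigmoid to obtain the mixture weight, and trains that variable by gradient descent. Its steady state was first studied under statistical models and approximations [1], [2]. Donmez, Tunc and Kozat [3] pointed out that such models may fail for signals with limit cycles or chaos, and proved a loss bound for individual bounded sequences; see also [4]. They interpret the two terms of their bound as the steady state and the transient. They also give examples that limit what their Kullback–Leibler argument can prove. More recent work on reparameterized gradient descent [5]–[7] gives regret $O(\sqrt n)$ for a broad class of such updates when the learning rate is tuned to the horizon $n$.

All these deterministic guarantees are one-sided. They leave open whether the signals actually determine a steady state, and hence whether any bound of this form can be accurate. We answer this question for every constant learning rate, with lower bounds that apply to every proof method. We then classify the response to periodic signals. As the learning rate grows, the mixture passes from one steady state to boundedly many, then to arbitrarily many, and finally to runs with no average error. All three transitions occur at learning rates allowed in [3], and our examples satisfy its hypotheses.

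Cycles and chaos are known for gradient descent in other settings. The closest results concern logistic regression below its local stability limit [8], periodically varying objectives with large steps [9], and quadratic regression [10]. They do not give the thresholds of this mixture, the first two of which occur while every update is still an increasing map.

Several of our tools come from earlier work. Our change of variables is the mirror coordinate of [5]. Generating maps by Lie brackets is standard in geometric control [11], and periodic scalar differential equations with arbitrarily many cycles appear in [12]. Counting cycles with the Schwarzian derivative follows [13], and one step adapts the crimping argument of [14].

Section II sets up the problem. Section III gives three theorems, followed by the lemma that makes the constant $13/10$ sharp. Section IV discusses the scope of the results.

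## II. Problem Description

A *sample* is a triple $(y,\hat y_1,\hat y_2)\in[-Y,Y]^3$ consisting of the desired value and the two filter outputs. As in [3], the sequence of samples is arbitrary. Write

$$d(t)=\hat y_1(t)-\hat y_2(t),\qquad e(t)=y(t)-\lambda(t)\hat y_1(t)-(1-\lambda(t))\hat y_2(t).$$

The mixture is

$$\lambda(t)=\frac1{1+e^{-\rho(t)}},\qquad \rho(t+1)=\Pi\big[\rho(t)+\mu e(t)\lambda(t)(1-\lambda(t))d(t)\big],\tag{1}$$

where $\Pi$ truncates $\rho$ so that $\lambda\in[\lambda^+,1-\lambda^+]$, with $0<\lambda^+<1/2$. Its loss is $L_n=\sum_{t\le n}e(t)^2$. We put

$$\nu=\mu Y^2,\qquad \nu^*=\frac{3(55\sqrt{33}-39)}{256}=3.2455\ldots$$

Let $L_n^*$ be the loss of the best fixed convex combination, and let $z=\frac{1-4\lambda^+(1-\lambda^+)}{1+4\lambda^+(1-\lambda^+)}$. For $\epsilon>0$ and runs that need no truncation, the theorem of [3] states that

$$L_n\le\frac{2\epsilon+1}{1-z^2}L_n^*+O(1/\epsilon)\quad\text{when}\quad\nu=\frac{8\epsilon(1+z)}{2\epsilon+1}.\tag{2}$$

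This covers $0<\nu<4(1+z)$, uniformly in the initial weight.

To measure how accurate such a bound can be, define

$$D_n=\sup_{\text{signals}}\Big(\max_{\lambda(1)}L_n-\min_{\lambda(1)}L_n\Big),$$

where $\lambda(1)$ ranges over $[\lambda^+,1-\lambda^+]$. Every upper bound on $L_n$ that is independent of $\lambda(1)$ has worst-case slack at least $D_n$, whatever comparator it uses. The bound $\max_{\lambda(1)}L_n$ attains this slack.

A *block* is a finite sequence of samples. It defines a map from initial to final states. For signals of period $P$, a *steady state* is a solution of (1) with period $P$, that is, a fixed point of the map of one period. It is *attracting* if all runs that start nearby converge to it. A map $G$ on a compact interval of states is *realizable* if it is a uniform limit of maps of blocks that cause no truncation from that interval.

## III. A Deterministic Analysis of the Steady State

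We first determine $D_n$. We then characterize when all maps are realizable and apply the result to periodic signals.

**Theorem 1:** Fix $\mu$, $Y$ and $0<\lambda^+<1/2$. As $n\to\infty$,

$$D_n=\begin{cases}\Theta(1),&\nu<1,\\ \Theta(\log n),&\nu=1,\\ \Theta(n),&\nu>1.\end{cases}$$

The lower bounds use only runs that need no truncation.

Thus $L_n$ equals a function of the signals plus a uniformly bounded transient exactly when $\nu<1$. Linearization does not reveal this threshold. At a state with zero error, the slope of the update stays in $[-1,1]$ up to $\nu=8$.

**Proof:** Dividing the signals by $Y$, we take $Y=1$ and $\mu=\nu$ in all proofs. Multiplying a sample by $\sqrt{\nu'/\nu}$ reproduces its update at any smaller rate $\nu'$. Negating a sample leaves the update unchanged, and exchanging the filters replaces $\rho$ by $-\rho$.

*Change of variables.* Let

$$u=2\lambda-1,\qquad k=\lambda(1-\lambda)=\frac{1-u^2}{4},\qquad\theta=2\rho+2\sinh\rho.$$

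Their derivatives in $\rho$ are $2k$, $-uk$ and $1/k$. The allowed states form an interval $[-\theta^+,\theta^+]$, whose interior we call $\Omega$. Put $\Delta=\nu ked$ and $\gamma=\nu k^2d^2$. The untruncated update $F(\rho)=\rho+\Delta$ has slopes

$$p=1-u\Delta-\gamma\ \text{ in }\rho,\qquad\quad \xi=p\,\frac{k(\rho)}{k(\rho+\Delta)}\ \text{ in }\theta.\tag{3}$$

The amplitude constraint gives

$$|e|\le2-k|d|,\qquad\text{and}\qquad e\le2-\lambda d\ \text{ if }d\ge0.\tag{4}$$

*The smallest slope.* By symmetry, take $d,u\ge0$. Then (4) gives

$$(1-p)/\nu\le k\,[2ud+\lambda(2-3\lambda)d^2].$$

At a stationary point $d\in(0,2)$, the right side equals $kud<0.2$. At $d=2$, it equals $M(\lambda)=4\lambda(1-\lambda)^2(3\lambda-1)$, and the sample $(1,1,-1)$ gives equality. The function $M$ has a nondegenerate maximum at $\lambda^*=(9+\sqrt{33})/24$, with value $(39+55\sqrt{33})/1152=1/\nu^*$. Hence, over all samples and all real $\rho$,

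$$\min p=1-\nu/\nu^*.\tag{5}$$

*Contraction for $\nu\le1$.* Here $p>0$. Since $(-\ln k)''=2k$ and $\ln p\le p-1$, Taylor's theorem gives an intermediate point $\tilde\rho$ with

$$\ln\xi\le k(\tilde\rho)\Delta^2-\gamma\le-\gamma(1-\nu e^2/4).\tag{6}$$

By (4), $\xi<1$ whenever $d\ne0$. For $\nu<1$, we also get

$$1-\xi\ge\frac{(1-\nu)\gamma}{2}\ge\frac{(1-\nu)\Delta^2}{8\nu}.\tag{7}$$

For $\nu=1$, (4) and (6) give $\ln\xi\le-(k|d|)^3/2\le-|\Delta|^3/16$. Since $|k'|<1/10$ and $\Delta^2\le4\gamma$, the first inequality in (6) also gives $\ln\xi\le-u^2\gamma+|\Delta|^3/10$. Adding twice the former bound to the latter shows that, for an absolute constant $c_0>0$,

$$1-\xi\ge c_0(u^2\gamma+|\Delta|^3).\tag{8}$$

*Upper bounds.* Let $\nu\le1$. The derivatives $\Xi_t=\partial\theta(t)/\partial\theta(1)$, $t\le n$, exist except at finitely many initial states. We have $\Xi_{t+1}=\xi_t\Xi_t$ until the first truncation, after which they vanish. Thus $\Xi_t$ is nonincreasing and $\sum_t\Xi_t(1-\xi_t)\le1$. Moreover,

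$$\frac{\partial L_n}{\partial\theta(1)}=-\frac2\nu\sum_t\Xi_tk_t\Delta_t.$$

The quantity $k_t\Delta_t$ is the increment of $\lambda$ before truncation, up to an error at most

$$\min\{\Delta_t^2/20,\ \ |u_t|\Delta_t^2/8+|\Delta_t|^3/16\}.$$

The increments telescope up to and including the first truncated step. By Abel summation, their sum with weights $\Xi_t$ has absolute value at most $1$. For $\nu<1$, (7) therefore yields

$$D_n\le2\theta^+\Big(\frac2\nu+\frac1{1-\nu}\Big).$$

For $\nu=1$, (8) bounds the sum of the cubic errors by a constant. Let $I_t$ be the interval of states reached at time $t$ from all initial states, and let $g_t$ be its length. After integration over $\theta(1)$, it remains to bound $\sum_td(t)^2\int_{I_t}|u|\,d\theta$.

On $\Omega$, $|u|$ is comparable to $|\theta|$ and $k$ is bounded below. Also, every interval $I$ satisfies $|I|\int_I|\theta|\le8\int_I\theta^2$. So (8) gives

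$$g_t-g_{t+1}\ge\int_{I_t}(1-\xi)\,d\theta\ge c_1g_t\,d(t)^2\int_{I_t}|u|\,d\theta,$$

where $c_1>0$ depends only on $\lambda^+$. The ratios $(g_t-g_{t+1})/g_t$ with $g_t\ge1/n$ sum to $O(\log n)$. Every other time contributes $O(1/n)$. Hence $D_n=O(\log n)$.

For every $\nu$, we trivially have $0<D_1\le D_n\le4n$.

*A pair of samples.* For $0\le\eta<2$, real $b$ and small $|d|$, consider the sample

$$\Big(\frac\eta2,\ -\frac\eta2-bd+\frac d2,\ -\frac\eta2-bd-\frac d2\Big).$$

Its error is $e=\eta+(b-u/2)d$. Put

$$q=\frac{\nu\eta^2}4,\qquad h_q(\theta)=\frac u2\,[q(1-u^2)-1].$$

By Taylor expansion, the sample changes $\theta$ by

$$\nu\eta d+\nu d^2(b+h_q(\theta))+O(|d|^3).\tag{9}$$

Apply it with $d=\delta$ and then with $d=-\delta$. The first sample changes $u$ by $2k^2\nu\eta\delta+O(\delta^2)$. So the map and the loss of this *pair* are

$$V(\theta)=\theta+2\nu\delta^2(b+h_q(\theta))+O(\delta^3),\tag{10}$$

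$$\ell(\theta)=2\eta^2+2\delta^2\Big[\frac q4(1-u^2)^2+\Big(b-\frac u2\Big)^2\Big]+O(\delta^3).\tag{11}$$

Each remainder is $\delta^3$ times a smooth function of $(\theta,\eta,b,\delta)$. Also, $h_q'=k^2[q(1-3u^2)-1]$.

*Lower bound for $\nu>1$.* We claim the following.

(P) Let $\theta_0,\theta_1$ be sufficiently close to $0$, with $|\theta_0|\ne|\theta_1|$. Then there are pairs, arbitrarily $C^1$-close to the identity, that fix both states and have different losses at them.

After division by $2\nu\delta^2$, the equations $V(\theta_j)-\theta_j=0$ extend smoothly to $\delta=0$. There they are the nonsingular linear equations $b+h_q(\theta_j)=0$ in $(q,b)$. Their solution has

$$q=(1-u_0^2-u_0u_1-u_1^2)^{-1}\in(1,\min\{\nu,2\}).$$

The implicit function theorem gives admissible solutions for all small $\delta$. At $\delta=0$, the bracket in (11) equals $\frac q4(1-u_j^2)^2(1+qu_j^2)$. This is strictly decreasing in $u_j^2$ because $q<2$, which proves (P).

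Repeating one such pair gives $D_n\ge c_2\lfloor n/2\rfloor$ with $c_2>0$. If $(u_0,u_1)=(-2a,3a)$ with $a>0$ small, then $h_q'(\theta_j)<0$, so both fixed points are attracting.

*Lower bound for $\nu=1$.* Let $T=\lfloor(n/2)^{1/5}\rfloor$, $\delta=T^{-2}$, $\eta=2-\delta$ and $b=0$. Use $T^5$ pairs followed by zero samples. Now

$$V(\theta)=\theta-\delta^2u^3+O(\delta^3),\qquad\ell(\theta)=\text{const}-\tfrac12\delta^2u^2(1-u^2)+O(\delta^3).$$

The flow $\dot\theta=-u^3$ is nonexpansive. The run therefore follows it up to time $T$, with error $O(T^5\delta^3)=O(1/T)$.

Start one run at $0$ and another at a fixed positive point of $\Omega$. Their losses differ by $\frac12\int_0^Tu^2(1-u^2)\,d\tau+O(1)$, with the integral taken along the second flow line. On that line, $u$ decreases and $\frac{d}{d\tau}u^{-2}\le1/4$. The integral is therefore at least a positive multiple of $\log T$. $\square$

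We next show that, at larger rates, the signals can prescribe how the final weight depends on the initial one.

**Theorem 2:** Let $\lambda^+\le1/7$ and $\nu>1$. Let $K\subset(\lambda^+,1-\lambda^+)$ be a nondegenerate closed interval on which $4\nu\lambda(1-\lambda)>1$.

(a) All continuous nondecreasing maps $K\to K$ are realizable if and only if $\nu>13/10$.

(b) All continuous maps $K\to K$ are realizable if and only if $\nu>\nu^*$.

The usual truncation $|\rho|\le4$ has $\lambda^+\approx0.018$. For this choice and $\nu>\nu^*$, one can take $K=[0.1,0.9]$.

**Proof:** If $\nu\le\nu^*$, all block maps are nondecreasing by (5). If $\nu\le13/10$, the Lemma below shows that no block can closely approximate an increasing map that crosses the diagonal four times in a short interval. This proves necessity.

For sufficiency, we work in $\theta$. Call a map on an open interval realizable if it is realizable on every compact subinterval. This class is closed under restriction, composition and locally uniform limits.

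We use two standard facts about any class with these closure properties. First, if it contains maps $\mathrm{id}+\tau X+o(\tau)$ as $\tau\downarrow0$, where $X$ is a smooth vector field, then by Euler's method it contains the forward flow of $X$ within its domain. We then call $X$ *available*. Second, the available fields form a convex cone that is closed under $C^1$ limits. If $\pm X$ and $\pm\tilde X$ are available, then so are the Lie brackets $\pm[X,\tilde X]$, by the commutator formula.

*Step 1: Fields near zero.* By (9) and (10), the constants and the fields $h_q$, $0\le q<\nu$, are available on $\Omega$. We have $h_q(0)=0$, and $h_q'(0)=(q-1)/16$ takes both signs.

For $1<q<\nu$, the derivative $h_q'$ vanishes at the point $\theta_q>0$ where $u^2=(q-1)/(3q)$. This point lies in $\Omega$. Using $du/d\theta=2k^2$, we find

$$h_q''(\theta_q)=-12quk^4,\qquad h_q'''(\theta_q)=2k^5(10q-13).\tag{12}$$

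Conjugating by translations and adding constants makes the fields

$$X_\pm(\theta)=h_q(\theta\pm\theta_q)-h_q(\pm\theta_q)$$

available near $0$. Since $h_q$ is odd, their leading terms are quadratic with opposite signs, and

$$X_++X_-=\tfrac13h_q'''(\theta_q)\theta^3+O(\theta^4).$$

When $\nu>13/10$, this cubic coefficient takes both signs as $q$ varies. So fields $\pm\theta^j+O(\theta^{j+1})$ are available for $j=0,1,2,3$.

*Step 2: Increasing maps at small scale.* Define a class $\mathcal Z$ of continuous maps $G$ by the following condition. For every compact subinterval of the domain, every tolerance, and all sufficiently small $\sigma>0$, some block map $W$ causes no truncation and has $W(\sigma x)/\sigma$ within that tolerance of $G(x)$. The class $\mathcal Z$ has the same closure properties.

Run a field $X$ from Step 1 for time $\tau\sigma^{1-j}$. In the coordinate $x=\theta/\sigma$, this is the time-$\tau$ flow of $X(\sigma x)/\sigma^j$, which tends to $\pm x^j$. Hence $\pm1,\pm x,\pm x^2,\pm x^3$ are available for $\mathcal Z$. Since $[x^2,x^j]=(j-2)x^{j+1}$, so are all polynomial fields, and therefore all smooth fields.

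Let $G$ be an increasing smooth diffeomorphism that equals the identity outside a compact set. The path $(1-\tau)\mathrm{id}+\tau G$ is generated by a smooth time-dependent field. Freezing that field on short time intervals shows that $G\in\mathcal Z$. Taking limits, $\mathcal Z$ contains all continuous nondecreasing maps.

*Step 3: One fold.* Suppose $\nu>\nu^*$, and let $\theta^*$ correspond to $\lambda^*$. For some $\kappa>0$,

$$\nu^*M=1-\kappa(\theta-\theta^*)^2+O(|\theta-\theta^*|^3).$$

Let $f$ be the map of the sample $(1,1,-1)$ at rate $\nu^*(1+\kappa\sigma^2/3)<\nu$. By (3), there is $\kappa'>0$ such that

$$\sigma^{-3}[f(\theta^*+\sigma x)-f(\theta^*)]\longrightarrow\kappa'(x^3-x)$$

locally in $C^1$. In the limit, this sample moves $\rho$ from $0.465\ldots$ to $1.651\ldots<\ln6$. Since $\lambda^+\le1/7$, it causes no truncation.

For $q=0$ or $q>1$, set

$$\psi_q(\theta)=\theta\exp\int_0^\theta\Big(\frac{h_q'(0)}{h_q(s)}-\frac1s\Big)ds.$$

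This is a smooth increasing coordinate with $\psi_q'(0)=1$. Its domain is $\mathbb R$ for $q=0$, and $J_q=\{q(1-u^2)>1\}$ for $q>1$. The flow of $h_q$ multiplies $\psi_q$ by $e^{h_q'(0)\tau}$.

Translate by $\theta^*$, apply $f$, and translate by $-f(\theta^*)$. Then use $h_q$, with $1<q<\nu$, to multiply $\psi_q$ by $6/(\kappa'\sigma^2)$. In the coordinate $x$, the result converges locally in $C^1$ to

$$H(x)=6(x^3-x).\tag{13}$$

Thus $H\in\mathcal Z$. The Euler approximations of these flows also converge in $C^1$, because the remainders in (9) and (10) are smooth. So $H$ is a local $C^1$ limit of rescaled block maps.

*Step 4: All continuous maps.* It suffices to treat piecewise linear $G$ with finitely many pieces, nonzero slopes, and $G(\pm\infty)=\pm\infty$. After an increasing change of the argument, the slopes are $\pm1$.

If $G$ has turning points, choose consecutive ones $a$ and $a+l$ with $l$ minimal. Let $Z$ fix $a$, have slope $-1$ on $[a,a+l]$, and have slope $1$ elsewhere. Define

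$$\tilde G(x)=G(x)\ \text{ for }x\le a,\qquad\tilde G(x)=G(x+2l)\ \text{ for }x\ge a-l.$$

By minimality, $G$ is symmetric about each chosen turning point within distance $l$. The two definitions therefore agree, $G=\tilde G\circ Z$, and $\tilde G$ has two fewer turning points.

Matching the two critical values and then the three monotone branches shows that $Z$ equals $H$ up to increasing homeomorphisms on both sides. Hence $Z\in\mathcal Z$, and $G\in\mathcal Z$ by induction.

*Step 5: Returning to $K$.* Let $G:K\to K$ be the target map, and choose $1<q<\nu$ with $K\subset J_q$. First use $h_0$ to multiply $\psi_0$ by $\sigma$. Next apply a block that approximates $\psi_q\circ G\circ\psi_0^{-1}$, extended by constants, at scale $\sigma$. Finally use $h_q$ to multiply $\psi_q$ by $1/\sigma$.

The composition tends uniformly to $G$ as $\sigma$ and the tolerance tend to zero. Both flows move monotonically between $0$ and a small neighborhood of $K$, so they stay in $\Omega$. $\square$

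We can now describe the response to periodic signals.

**Theorem 3:** Let $\lambda^+\le1/7$, and consider periodic signals with $\hat y_1\not\equiv\hat y_2$.

(a) If $\nu\le1$, there is exactly one steady state. If $\nu>1$, some signal of period two has two attracting steady states with different average losses.

(b) If $\nu\le13/10$, there are at most $2+3\lceil\theta^+/5\rceil$ steady states, where $\theta^+$ depends only on $\lambda^+$. If $\nu>13/10$, then for every $N$ some periodic signal has at least $N$ attracting steady states.

(c) If $\nu\le\nu^*$, every run converges to a steady state and $L_n/n$ converges. If $\nu>\nu^*$, there is a periodic signal on which $L_n/n$ has no limit for some initial weights, while its limits for other initial weights fill a nondegenerate interval.

The runs in these examples need no truncation.

With $|\rho|\le4$, the three thresholds correspond to $\epsilon\approx0.077$, $0.105$ and $0.384$ in (2). That inequality remains valid past all three, but it no longer describes a single steady state.

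**Proof:** (a) For $\nu\le1$, the period map is a contraction by (6). The example for $\nu>1$ is the pair constructed after (P).

(b) Let $\nu\le13/10$. Truncation followed by an increasing map equals that map followed by truncation to the image interval. Hence the period map is the untruncated block map followed by one truncation to some interval. At most two of its fixed points are endpoints of that interval. The Lemma bounds the others by three per interval of length $10$.

For $\nu>13/10$, scale the samples so that the effective rate lies in $(13/10,\nu^*)$. Use Theorem 2 to approximate an increasing map that crosses the diagonal downward $N$ times. The block map is increasing and analytic, so it has at least $N$ isolated downward crossings. Each is an attracting steady state when the block is repeated.

(c) For $\nu\le\nu^*$, the period map is continuous and nondecreasing on a compact interval. Its orbits are monotone and converge to fixed points. The loss per period converges with them.

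Let $\nu>\nu^*$, and put $U_0=[-\frac14,\frac14]$ and $U_1=[\frac34,\frac54]$. On each interval, the map (13) has $|H'|>4$ and an image containing $[-1.4,1.4]$. Choose a small $\sigma$ and a block whose rescaled map $W$ is $C^1$-close to $H$. It has fixed points $x_j\in U_j$, and $|x_0|<|x_1|$.

If the block has equal losses at these two points, append a pair given by (P). We may therefore assume that the losses $\ell_0,\ell_1$ differ, that $|W'|>2$ on each $U_j$, and that $W(U_j)\supset U_0\cup U_1$.

By nested intervals, every binary sequence $(j_i)$ is the itinerary of some initial point $x$, meaning that $W^i(x)\in U_{j_i}$ for all $i$. In a stretch of $m$ equal symbols $j$, the $i$th state is within $2^{i-m}$ of $x_j$. The loss of that stretch is therefore $m\ell_j+O(1)$.

Consequently, if the first $N$ symbols contain $N_j$ copies of $j$ and form $o(N)$ stretches, the loss is $N_0\ell_0+N_1\ell_1+o(N)$. Such sequences can have any limiting frequency of ones in $[0,1]$, or no limiting frequency. $\square$

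It remains to show that the constant $13/10$, which arose from small updates in (12), cannot be lowered by using large ones. Write $Sf=f'''/f'-\frac32(f''/f')^2$ for the Schwarzian derivative.

**Lemma:** Let $\nu\le13/10$ and $\alpha=378/2197$. In the coordinate $\theta$, the untruncated map $f$ of any block containing a sample with $d\ne0$ satisfies

$$Sf+\alpha(f'^2-1)<0\quad\text{on }\mathbb R.\tag{14}$$

Consequently, $f$ has at most three fixed points in any interval of length $10$.

**Proof:** First assume (14). The coordinate $\tan(\sqrt{\alpha/2}\,(\theta-\theta_0))$ is regular for $|\theta-\theta_0|\le5$ and has Schwarzian $\alpha$. In this coordinate, $f$ has negative Schwarzian between its extreme fixed points in the interval. So $(f')^{-1/2}$ is strictly convex there, and $f'=1$ at most twice. Rolle's theorem gives the count.

The chain rule preserves (14) under composition. By scaling and symmetry, it suffices to treat one sample with $\nu=1.3$, $d>0$ and $e\ge0$. The following symbols are local to this proof:

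$$s=u^2,\quad\chi=1-3s,\quad x=u\Delta,\quad m=x+\gamma=1-p,\quad r=\frac e2,\quad w=kd,\quad c=\frac{16\alpha}{(1-s)^2}.$$

Note that $2.752<16\alpha<2.753$, so $c\ge2.75(1+2s)$.

*Ranges.* We have $\gamma=1.3w^2$, $\Delta=2.6wr$ and $\Delta^2=5.2r^2\gamma$. From $d\le2$ and (4),

$$w\le(1-s)/2,\qquad w\le(1-u)(1-r).\tag{15}$$

Thus $r<1$. Also, $\Delta\le0.65(1-u)$ for $u\ge0$, and $\Delta\le0.65(1+u)(1-u)^2$ for $u\le0$. Together with (5), these give

$$\gamma\le0.325,\quad\Delta\le0.771,\quad-0.41\le x\le0.163,\quad0.599\le p\le1.41.$$

We also need

$$m\le\tfrac12(1-r^2)\quad(0\le u\le1/\sqrt3),\qquad\gamma\le0.48(1-r^2)\quad(u\le0).\tag{16}$$

For fixed $u$ and $w$, the ratios of $m$ and $\gamma$ to $1-r^2$ increase with $r$ in these ranges. So take $w=(1-u)(1-r)$, where $(1-u)/2\le r<1$. The ratios are then linear fractional in $r$. Their limits at $r=1$ are $1.3u(1-u)$ and $0$. Their values at the other endpoint are

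$$\frac{1.3(1-u)^2(1+3u)}{3-u}\quad\text{and}\quad\frac{1.3(1-u)^2(1+u)}{3-u}.$$

Now (16) follows from $0.4-3.6u+8.4u^2>0$ and $0.14+0.82u+1.3u^2>0$, respectively.

*An exact expression.* Differentiating (3) gives $F''=-\chi\Delta/2+3u\gamma$ and $F'''=(2-3s)m-6s\gamma$. The Schwarzian of $\theta(\rho)$ is $B=\frac12-u^2$. Put $\Gamma=B(\rho+\Delta)-B(\rho)+(1-s)x$. By the chain rule, the left side of (14), divided by $k^2$, is

$$\Sigma=Am^2+\gamma\Big[(1-s)p^2-\frac{6s}p\Big]-\frac32\Big(\frac{F''}p\Big)^2+p^2\Gamma+c(\xi^2-1),\tag{17}$$

where

$$A=\frac{2-3s}p+\frac12-s+(1-s)(1+p)=4.5-6s+mA_1,\qquad A_1=\frac{2-3s}p-(1-s).$$

We have $B''=-\chi(1-s)/2\le1/6$, $B'''=u(1-s)(2-3s)$ and $B''''\le1$. Hence

$$\Gamma\le\frac{\Delta^2}{12},\qquad\Gamma\le-\frac{\chi(1-s)}4\Delta^2+\frac{(1-s)(2-3s)}6x\Delta^2+\frac{\Delta^4}{24}.\tag{18}$$

Next, define $\varphi$ by

$$\frac\xi p=1+u\sinh\Delta+\frac{1+s}2(\cosh\Delta-1)=1+x+\frac{1+s}4\Delta^2+\varphi.$$

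The power series give $\varphi\le\zeta x\Delta^2+0.022(1+s)\Delta^4$, with $\zeta=0.18$ for $u\ge0$ and $\zeta=1/6$ for $u<0$. We obtain

$$\xi-1=-m^2-p\gamma+p\Big(\frac{1+s}4\Delta^2+\varphi\Big)=\frac\chi4\Delta^2-\gamma-x\gamma-\frac{1+s}4\Delta^2m+p\varphi.\tag{19}$$

Use $0.022p\Delta^2\le0.162\gamma$, together with $p\le1$ for $u\ge0$, and $p\ge1-\gamma$ and $|x|/6\le0.07$ for $u<0$. This yields $\xi-1\le\gamma Z$, where

$$Z=1.3r^2\chi-1+\omega,\qquad\omega=\begin{cases}-x,&u\ge0,\\ |x|\,[1+0.434(1+3s)r^2],&u<0.\end{cases}$$

*Expansion for $s\le1/3$.* In (17), use the second bound in (18) and

$$m^2=s\Delta^2+\gamma(x+m),\qquad p^2\ge1-2m,\qquad\xi^2-1\le2\gamma Z+\gamma^2Z^2,$$

$$(F''/p)^2\ge\chi^2\Delta^2(1+2m)/4-3\chi x\gamma/p.$$

The last bound is the tangent to the square at $-\chi\Delta/2$, combined with $m/p\ge m$. Collecting terms gives

$$\Sigma/\gamma\le-(1-r^2)Q_0-r^2Q_1+R,\tag{20}$$

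where

$$Q_0=2c+7s-1,\qquad Q_1=(13s-1)(0.6c+4.05s-2.25),$$

$$\begin{aligned}R={}&\Big\{(4.5-6s)(x+m)-m\Big[(1-s)(1+p)+\frac{6s}p\Big]\Big\}+\frac{A_1m^3}\gamma+\frac{4.5\chi x}p\\&+1.3r^2\chi(7s-1)m+1.74\max\{x,0\}+c(2\omega+\gamma Z^2)+1.13p^2r^4\gamma.\end{aligned}$$

Both factors of $Q_1$ increase with $s$ and, by the choice of $\alpha$, vanish at $s=1/13$. Hence $Q_1\ge0$. We will also use $\chi(7s-1)\le s$. By (15) and $r^4(1-r)\le0.047(1+r)$, the last term of $R$ is at most $0.07p^2(1-u)^2(1-r^2)$.

*Case 1: $0\le u\le1/\sqrt3$.* Here (15) gives $m^2/\gamma=1.3(2ur+w)^2\le1.3\max\{4/9,4s\}$. Also, $A_1\le2.34-4s$ and $|Z|\le1+x$. The seven terms of $R$ are at most, in order,

$$4.5x+(2.91-10s)m,\quad(1.36+4s)m,\quad7.52x,\quad1.3sm,\quad1.74x,\quad c(m-2.29x),\quad0.07(1-r^2).$$

So $R\le(4.27-4.7s+c)m+7.47x+0.07(1-r^2)$. Using (16) and $x\le1.3u(1-u)(1-r^2)$, we get

$$Q_0-\frac R{1-r^2}\ge0.92-9.72u+27.32u^2>0.$$

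Thus $\Sigma<0$.

*Case 2: $u=-v$ with $0<v\le1/\sqrt3$.* The first term of $R$ equals

$$(2.5-10s)\gamma-(7-16s)|x|+m^2(1-s-6s/p).$$

Its last summand is at most $0.325\gamma$, because $m^2\le\gamma\max\{0.325,5.2s\}$ and $1-s-6s/p\le1-5.2s$. The second term is at most $0.65\gamma$, because $0\le A_1\le2$ and $m\le\gamma$. The third and fourth sum to at most $1.3s\gamma-1.89\chi|x|$. Finally, $|Z|\le1$, and the last term is at most $0.35(1-r^2)$.

By (16) and (20),

$$\Sigma/\gamma\le|x|(C_0+C_1r^2)-(1-r^2)\tilde Q-r^2Q_1,\tag{21}$$

where

$$C_0=2c-8.89+21.67s,\qquad C_1=0.868c(1+3s),\qquad\tilde Q=1.52c+11.17s-3.03.$$

Put $\tau=\max\{v-1/\sqrt{13},0\}$. We need three inequalities in one variable.

1. We have $\tilde Q>2.8vc$. If $2.8v\le1.52$, the difference is at least $1.15-7.7v+19.53v^2-15.4v^3$, whose minimum on this range exceeds $0.18$. Otherwise, $c\le6.2$ bounds the difference below by $6.394-17.36v+11.17v^2>0.09$.

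2. We have $C_0+C_1\le6.05vc$. It suffices to show that
$$7.9-16.65v+7.17v^2\le(8.89-21.67s)(1-s)^2.$$
The right side is convex in $s$. Its endpoint tangents bound it below by $8.89-39.45s$ and by $4.69-11.86s$. The first bound suffices for $v\le0.4$, and the second for $v\ge0.4$.

3. We have $Q_1\ge25.5vc\tau^2$. With $g(s)=(1-s)^2(1-1.8s)$,
$$\frac{Q_1}c=\frac{2.25}{16\alpha}(13s-1)\,[g(1/13)-g(s)].$$
On $[1/13,1/3]$, the convex function $g$ lies below its chord, so $Q_1/c\ge23(s-1/13)^2$. Now use $(v+1/\sqrt{13})^2\ge4v/\sqrt{13}$.

Since $c\le6.2$, we also have $C_0\le C_1$. Hence $C_0+C_1r^2\le6.05vc(1+r^2)/2$. Put $\Psi=r(1-r)(1+r^2)/2$. Then (15) and (21) give

$$\frac\Sigma{\gamma vc}<15.73v(1+v)\Psi-2.8(1-r^2)-25.5r^2\tau^2.$$

Convexity and evaluation at $v=0,\ 1/\sqrt{13},\ 1/\sqrt3$ show that $15.73v(1+v)\le5.6+29.2\tau$. Moreover,

$$2.8(1-r^2)-5.6\Psi=2.8(1-r)^2(1+r+r^2)\ge2.1(1-r)^2(1+r^2)^2.$$

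By the arithmetic–geometric mean inequality, the last expression plus $25.5r^2\tau^2$ is at least $29.2\tau\Psi$. Thus $\Sigma<0$.

*Case 3: $s\ge1/3$.* Here $c\ge6.19$, $\gamma\le0.145$, $0.69\le p\le1.41$ and $A\le2.75$. The square bracket in (17) is negative. By (18),

$$\Sigma\le2.75m^2+p^2\Delta^2/12+c(\xi^2-1).$$

This is negative if $\xi\le0.9$. Otherwise $c(1+\xi)\ge11.76$. Dividing by $pc(1+\xi)$ and using (19), we see that it suffices to prove

$$0.76m^2/p+\gamma>(0.26+s/4)\Delta^2+\varphi.\tag{22}$$

This is immediate if $\Delta=0$, so assume $\Delta>0$. For $u>0$, the left side is at least $(0.76s+0.19)\Delta^2$, and $\varphi\le0.06\Delta^2$. So (22) holds.

For $u=-v<0$, we have $\varphi\le0$, and the left side is at least $\gamma+m^2/2$. The second inequality in (15) can be written as $(1+3v)\Delta\le(1+v)\sqrt{5.2\gamma}-2m$. By Cauchy–Schwarz,

$$(1+3v)^2\Delta^2\le[5.2(1+v)^2+8]\,(\gamma+m^2/2).$$

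Finally, the polynomial

$$(1+3v)^2-(0.26+v^2/4)\,[5.2(1+v)^2+8]$$

is concave on $[1/\sqrt3,1]$ and positive at both endpoints. This proves (22), and hence (14). $\square$

## IV. Conclusion

The loss of the truncated sigmoid mixture is determined by the signals up to a uniformly bounded transient exactly when $\mu Y^2<1$. For $\mu Y^2>1$, every bound that is independent of the initial weight has linear slack on some run. For $\lambda^+\le1/7$ and periodic signals on which the filters differ, uniqueness of the steady state, a uniform bound on the number of steady states, and convergence of the average loss are lost above $1$, $13/10$ and $\nu^*$, respectively.

These are worst-case results in the model of [3], where the filter outputs are arbitrary bounded sequences. We have not optimized the loss gaps or bounded the lengths of the blocks in Theorem 2. The initial weights constructed in Theorem 3(c) lie in a Cantor set, and we make no claim about typical ones.

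## References

[1] J. Arenas-García, A. R. Figueiras-Vidal and A. H. Sayed, "Mean-square performance of a convex combination of two adaptive filters," *IEEE Trans. Signal Process.*, vol. 54, no. 3, 2006.

[2] S. S. Kozat, A. T. Erdogan, A. C. Singer and A. H. Sayed, "Steady-state MSE performance analysis of mixture approaches to adaptive filtering," *IEEE Trans. Signal Process.*, vol. 58, no. 8, 2010.

[3] M. A. Donmez, S. Tunc and S. S. Kozat, "A new analysis of an adaptive convex mixture: A deterministic approach," arXiv:1203.4209, 2012.

[4] H. Ozkan, M. A. Donmez, S. Tunc and S. S. Kozat, "A deterministic analysis of an online convex mixture of experts algorithm," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 26, no. 7, 2015.

[5] E. Amid and M. K. Warmuth, "Reparameterizing mirror descent as gradient descent," *NeurIPS*, 2020.

[6] U. Ghai, Z. Lu and E. Hazan, "Non-convex online learning via algorithmic equivalence," arXiv:2205.15235, 2022.

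[7] A. Barakat, A. Kontogiannis, V. Pollatos, I. Panageas and A. Varvitsiotis, "Online learning on hidden-convex losses via algorithmic equivalence: Optimal regret, geometric barrier, and bandit feedback," arXiv:2605.26373, 2026.

[8] S. Y. Meng, A. Orvieto, D. Y. Cao and C. De Sa, "Gradient descent on logistic regression with non-separable data and large step sizes," arXiv:2406.05033, 2024.

[9] H. Hadiji, S. Sachs and C. Guzmán, "Tracking solutions of time-varying variational inequalities," arXiv:2406.14059, 2024.

[10] X. Chen, K. Balasubramanian, P. Ghosal and B. Agrawalla, "From stability to chaos: Analyzing gradient descent dynamics in quadratic regression," arXiv:2310.01687, 2023.

[11] A. A. Agrachev and M. Caponigro, "Controllability on the group of diffeomorphisms," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 26, 2009.

[12] A. Lins Neto, "On the number of solutions of the equation $dx/dt=\sum_{j=0}^n a_j(t)x^j$, $0\le t\le1$, for which $x(0)=x(1)$," *Invent. Math.*, vol. 59, 1980.

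[13] D. Singer, "Stable orbits and bifurcation of maps of the interval," *SIAM J. Appl. Math.*, vol. 35, 1978.

[14] E. M. Arkin et al., "When can you fold a map?" *Comput. Geom.*, vol. 29, 2004.
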